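\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The limits of nonlinear preconditioning in gradient-free Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far preconditioning can reduce the cost of sampling when only the value of the target density is available. For the uniform distribution on a convex body in $\R^d$, the random walk Metropolis preconditioned with the target covariance is known to mix from a warm start in $O(d^2)$ evaluations. We prove that in the worst case this cannot be improved by more than logarithmic factors, by any algorithm with any preconditioner of polynomial size. More precisely, a sampler that is given an exact starting point and $S$ bits of arbitrary information about the target needs $\Omega(d^2/\log^{14}(dS))$ evaluations to produce a new sample. The information may be a dense matrix, a transport map, a Riemannian metric or a trained normalising flow. In particular, the quadratic membership complexity of sampling a nearly isotropic convex body from a warm start is optimal up to logarithms. We deduce bounds on spectral gaps and effective sample sizes, and a version for well-conditioned targets whose potential is evaluated inexactly.
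\end{abstract}

\tableofcontents

\section{Introduction}

Markov chain Monte Carlo (MCMC) algorithms are seldom run in the coordinates in which a model was written down. Some effort is first spent learning about the target, and the result is stored in a \emph{preconditioner} that the chain consults at every step. The classical choice is an estimate of the covariance. More recent choices include transport maps \citep{parno} and normalising flows \citep{hoffman,gabrie}, which can have far more parameters.

\citet{hird} analyse linear preconditioning through its effect on the condition number. They exhibit a target whose condition number no linear map reduces, and they propose nonlinear transformations as the natural next object of study. They also report that none of the alternatives in their experiments clearly outperformed a well estimated covariance. These observations suggest a basic question. Once the covariance is known, can a more elaborate preconditioner make log-concave sampling substantially cheaper?

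The condition number alone cannot settle this, because an exact transport map turns any target into a standard Gaussian. Such a map need not have a short description. We therefore limit only the \emph{size} of the preconditioner, allow it to be computed and used in any way at all, and count the evaluations of the target that are still needed per sample. For algorithms that evaluate the density but not its gradient we answer the question in the negative.

\subsection{Notation}

The \emph{target} $\Pi$ is a probability measure on $\R^d$ with density proportional to $e^{-U}$, where the \emph{potential} $U$ may take the value $+\infty$. Its covariance is $\Sigma_\pi$. We write $\|\cdot\|$ for the Euclidean norm, $\ball$ for the closed unit ball, $\preceq$ for the Loewner order and $[k]$ for $\{1,\dots,k\}$. The angle between two vectors is $\angle(x,y)\in[0,\pi]$, taken to be $\pi$ if either vector is zero. The standard Gaussian measure on $\R^d$ is $\mu$.

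Total variation distance is denoted $\|\cdot\|_{\TV}$. A probability measure $\nu_0$ is a \emph{$\beta$-warm start} if $\nu_0\le\beta\Pi$. For a $\Pi$-invariant kernel $P$ the mixing time is $t(\epsilon,\nu_0):=\inf\{n:\|\nu_0P^n-\Pi\|_{\TV}\le\epsilon\}$. When $P$ is reversible, $\gamma$ is its right spectral gap. The \emph{integrated autocorrelation time} of a function is the asymptotic variance of its ergodic average divided by its variance under $\Pi$, that is, the number of iterations per effective sample.

The letters $c,C$ denote positive universal constants, which may differ between statements. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors.

\subsection{Main contributions}

We state our results informally here. The first shows that some log-concave distributions resist every form of preconditioning.

\begin{result}
Fix a gradient-free sampling method whose preconditioner can be stored in $S\le\exp(cd^{1/12})$ bits. There is a convex body on which, whatever preconditioner is chosen, the method needs
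\[
\Omega\big(d^2/\log^{14}(dS)\big)
\]
evaluations to produce a new uniform sample. This remains true if it is handed $S$ exact samples for free.
\end{result}

This is formalised as Theorem \ref{thm:main} in Section \ref{sec:unprec}, which also covers truncated Gaussian targets. The method need not be reversible or Markovian, and its computation is unrestricted. The bound is $d^{2-o(1)}$ whenever $S=\exp(d^{o(1)})$. Comparing it with a known upper bound gives the answer to our question.

\begin{result}
For uniform distributions on convex bodies, the random walk Metropolis preconditioned with the covariance is minimax optimal from a warm start, up to logarithmic factors, among all gradient-free algorithms with preconditioners of polynomial size.
\end{result}

The two halves are Proposition \ref{prop:upper} and Corollary \ref{cor:warm}. To our knowledge the lower bound is new even in the classical setting of a nearly isotropic body with a warm start and no further information. Corollary \ref{cor:gap} shows that the obstruction is visible in the effective sample size of a coordinate function. Our last result returns to the class of targets considered by \citet{hird}.

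\begin{result}
If the potential is evaluated with errors of size $\eta$, then the same bound holds, up to a factor $\log(d/\eta)$, for smooth and strongly log-concave targets with condition number $O(d^2/\eta)$.
\end{result}

This is Corollary \ref{cor:smooth} in Section \ref{sec:smooth}.

\section{Preconditioning in gradient-free Markov chain Monte Carlo}

\subsection{Background assumptions on $\Pi$}

We fix a number $m\in[0,1/2]$ that is known to the sampler and work with the following targets.

\begin{ass}\label{ass:target}
There is a convex body $K$ with $\ball\subseteq K\subseteq\sqrt d\,\ball$ such that $U(x)=m\|x\|^2/2$ for $x\in K$, and $U(x)=+\infty$ otherwise.
\end{ass}

We write $\Pi_K$ for this target. It is uniform when $m=0$, and is a strongly log-concave truncated Gaussian when $m>0$. Evaluating $U$ at $x$ is the same as asking whether $x\in K$. A lower bound for this class is also a lower bound for general log-concave targets.

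\subsection{Preconditioned samplers}

A \emph{gradient-free sampler with $k$ starting points} is a measurable randomised procedure that receives $X_1,\dots,X_k\in\R^d$, evaluates $U$ at an almost surely finite number $Q$ of adaptively chosen points, and returns $Y\in\R^d$. It may perform arbitrary computations with real numbers. The case $k=0$ is a cold start, and $k=1$ covers ordinary MCMC. Larger $k$ covers ensemble methods and preconditioners fitted to pilot samples.

A \emph{preconditioned sampler of size $S$} is a family $\{\mathcal A_\theta:\theta\in\Theta\}$ of such procedures with $|\Theta|\le2^S$. The family is fixed in advance. The parameter $\theta$ may then be chosen at no cost and with complete knowledge of the target. For example, let $g_\theta$ be a diffeomorphism whose weights occupy $S$ bits. Then $\mathcal A_\theta$ could run a Metropolis chain on the pushforward $(g_\theta)_\#\Pi$ and map the result back. Position-dependent proposal covariances, learned independence proposals and surrogate potentials fit the definition in the same way.

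Accuracy is assessed with $\theta$ held fixed, as it must be if one preconditioner is to be reused for many samples. Some limit on size is necessary, since a parameter that describes $K$ completely removes the need for any evaluations. We impose the following, with $C$ a sufficiently large universal constant.

\begin{ass}\label{ass:size}
The integers $d\ge2$ and $S\ge1$ satisfy $d\ge C\ell^{12}$, where $\ell:=\log(dS)$.
\end{ass}

\subsection{The target covariance}

The benchmark is the following known bound. It comes from the analysis of the ball walk by \citet{ls93} and \citet{kls97}, together with the recent proof of the Kannan--Lov\'asz--Simonovits conjecture \citep{bkl}.

\begin{prop}\label{prop:upper}
Let $\Pi$ be uniform on a convex body, let $\hat\Sigma/2\preceq\Sigma_\pi\preceq2\hat\Sigma$, and let $\epsilon\in(0,1)$. Consider the lazy random walk Metropolis with proposal $\mathcal N(x,\sigma^2\hat\Sigma)$, where $\sigma=\epsilon/(20\beta d)$. For every $\beta$-warm start,
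\[
t(\epsilon,\nu_0)\le Cd^2\beta^2\epsilon^{-2}\log(2\beta/\epsilon).
\]
\end{prop}

We recall the standard argument in Appendix \ref{app:upper}. Under Assumption \ref{ass:target} with $m=0$ the eigenvalues of $\Sigma_\pi$ lie in $[(d+1)^{-2},d]$ \citep[Theorem 4.1]{kls95}. A suitable $\hat\Sigma$ therefore occupies $O(d^2\log d)$ bits. \citet{kv25} obtain $\tilde O(d^2)$ evaluations from a warm start for general nearly isotropic log-concave targets, with much better dependence on the accuracy. The cost of learning a linear preconditioner, which we do not charge for, is studied by \citet{hmn}.

\subsection{Earlier lower bounds}\label{sec:earlier}

Table \ref{tab:bounds} collects related bounds. For gradient queries, \citet{chewi} and \citet{zsa} prove lower bounds using Gaussian targets, whose difficulty disappears once the covariance is known. \citet{zsb} give a non-Gaussian bound of $\exp(\Omega(\log^{1/3}d))$ that holds from a warm start.

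For membership queries, \citet{rv} prove that volume estimation needs $\Omega(d^2/\log d)$ queries. \citet{grv} propose an approach to lower bounds for sampling through partitions into product sets. \citet{vempala} gives a nearly quadratic bound for linear optimisation and for uniform sampling without preprocessing. Bounds of this kind leave open the possibility that the quadratic cost is paid once, in learning the body, after which samples are cheap. Our result rules this out for preconditioners of the sizes in Assumption \ref{ass:size}.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Oracle & Preconditioner & Bound & Source\\
\midrule
Membership & covariance, warm start & $O(d^2)$ & Proposition \ref{prop:upper}\\
Gradient & none & $\Omega(\min\{\sqrt\kappa,d\})$ & \citet{zsa}\\
Membership & none & $\tilde\Omega(d^2)$ & \citet{vempala}\\
Membership & any $S$ bits, warm start & $\Omega(d^2/\log^{14}(dS))$ & Theorem \ref{thm:main}\\
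\bottomrule
\end{tabular}
\caption{Queries per sample at constant accuracy. Here $\kappa$ is the condition number.}
\label{tab:bounds}
\end{table}

Several ingredients of our proof are borrowed. The random polytope is that of \citet{nazarov}. The product structure induced by an oracle that names the first violated constraint is used by \citet{rv}. Removing preprocessing by running an algorithm many times is a standard device in cryptography, see for example \citet{cglq}. We also use Gaussian perturbation of an output as in PAC-Bayesian margin bounds \citep{lst}, deconvolution kernels \citep{sc}, and a second moment calculation in the style of \citet{df}. The new step is the betting argument that joins these together, which is described in Section \ref{sec:polytope}.

\section{Nonlinear preconditioning}

\subsection{Distributions that resist every preconditioner}\label{sec:unprec}

A sampler started in equilibrium can match the target by returning its input. Our main theorem says that with fewer than about $d^2$ evaluations it can do little else: if its output has the correct law, then that output stays close to a starting point.

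\begin{thm}\label{thm:main}
Let Assumption \ref{ass:size} hold and let $0\le k\le S$. For every preconditioned sampler of size $S$ with $k$ starting points there is a target $\Pi_K$ satisfying Assumption \ref{ass:target} with the following properties.
\begin{enumerate}
\item[(i)] For every $\theta\in\Theta$, when $\mathcal A_\theta$ is run on independent $X_1,\dots,X_k\sim\Pi_K$,
\begin{equation}\label{eq:main}
\Prob\Big(Q\le \frac{cd^2}{\ell^{14}}\ \text{ and }\ \angle(X_j,Y)\ge\frac\pi3\text{ for all }j\in[k]\Big)\le\|\mathrm{Law}(Y)-\Pi_K\|_{\TV}+\frac1d.
\end{equation}
\item[(ii)] We have $\Pi_K(\|x\|<0.99\sqrt d)\le1/d$. For every unit vector $w$, $\Pi_K(\ip xw>\|x\|/20)\le e^{-d/1600}$.
\end{enumerate}
\end{thm}

For a proof see Appendix \ref{app:main}. By (ii), an independent draw from $\Pi_K$ makes an angle of at least $\pi/3$ with all the starting points with probability close to one. Hence any sampler that approximates such a draw must usually make more than $cd^2/\ell^{14}$ evaluations. When $k=0$ the condition on angles is empty, and a sampler that always stays within this budget has total variation error at least $1-1/d$.

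\begin{rem}
The body is a ball intersected with at most $(dS)^{51}$ half-spaces. When $S$ is polynomial in $d$, the potential can therefore be evaluated in polynomially many arithmetic operations.
\end{rem}

\subsection{Finding a new point in a random polytope}\label{sec:polytope}

In this subsection we shrink space by the factor $\sqrt d$. Let $\xi\sim\mathcal N(0,1)$ and set
\begin{equation}\label{eq:params}
r:=10\sqrt\ell,\qquad p:=\Prob(\xi>r),\qquad\lambda:=\frac d{8r^2},\qquad N:=\lceil\lambda/p\rceil,\qquad\varrho:=\frac{r^2}{r^2+1}.
\end{equation}
Draw $a=(a_1,\dots,a_N)$ from $\mu^{\otimes N}$ and define
\[
K_a:=\{x\in\ball:\ip{a_i}x\le r\text{ for all }i\in[N]\}.
\]
A fixed unit vector violates about $\lambda$ of the constraints. For the bodies that we use, almost all of the mass nevertheless lies at radius $\varrho$ or more.

A \emph{query} at $y\in\ball$ returns the least $i$ with $\ip{a_i}y>r$, or reports that there is none. This is at least as informative as an evaluation of $U$, and evaluations outside $\ball$ carry no information. A \emph{history} is a list of at most $(dS)^5$ query points, with answers that have positive probability. A point $x\in\ball$ is \emph{fresh} for a history if $\ip xy\le1/2$ for every query point $y$ in it.

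\begin{prop}\label{prop:fresh}
Let Assumption \ref{ass:size} hold, and condition $a$ on any history. Consider a procedure, with randomness independent of $a$, that makes at most $T:=\lfloor cd^2/\ell^{14}\rfloor$ further queries. The probability that it returns a unit vector $x$ which is fresh for the given history and satisfies $\varrho x\in K_a$ is at most $2e^{-r^2}$.
\end{prop}

A proof can be found in Appendix \ref{app:fresh}. The idea is as follows. Imagine a gambler who watches the queries and places fair bets on their answers. If she knew the eventual output $x$, she could bet against each constraint being violated at $x$, and multiply her capital by $\exp(\tilde\Omega(d))$. This is no contradiction, because $x$ takes about $d$ bits to describe.

We show that a very noisy copy of $x$ serves her equally well. After $T$ queries, all but a few of the $a_i$ have been confined only to sets $B$ with $\mu(B)\ge e^{-q}$, where $q$ is smaller than $d$ by a polylogarithmic factor. Such a set looks Gaussian in a random direction. The noise can therefore be removed by deconvolution, which lets her estimate the conditional law of $\ip{a_i}x$ at every stage. The noisy copy carries so little information that she can afford to guess it. A procedure that succeeded often would then give her a fair strategy with a positive expected profit.

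The quadratic bound is the product of two factors. To defeat the gambler, the procedure has to learn about $d$ bits on each of about $d$ constraints, and one query reveals only $\log_2(N+1)$ bits.

\subsection{Mixing time, spectral gap and effective sample size}

We now translate Theorem \ref{thm:main} into the usual measures of performance.

\begin{cor}\label{cor:warm}
Let Assumption \ref{ass:size} hold. Consider a preconditioned sampler of size $S$ with one starting point that makes at most $cd^2/\ell^{14}$ evaluations. There is a target $\Pi_K$ satisfying Assumption \ref{ass:target} such that, for every $\theta$, some $2$-warm start gives $\|\mathrm{Law}(Y)-\Pi_K\|_{\TV}>1/40$.
\end{cor}

Taking $m=0$ and any polynomial $S\ge Cd^2\log d$, this matches Proposition \ref{prop:upper} up to a factor $O(\log^{14}d)$. The corollary also applies to algorithms that are only designed for nearly isotropic bodies, because $\theta$ can encode an affine map that puts $K$ in that position.

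\begin{cor}\label{cor:gap}
Let Assumption \ref{ass:size} hold. Let $\{P_\theta\}$ be a family of at most $2^S$ Markov transition rules on $\R^d$, each making at most $b\ge1$ evaluations per step, and suppose that $n_0:=\lfloor cd^2/(b\ell^{14})\rfloor\ge1$. There is a target $\Pi_K$ satisfying Assumption \ref{ass:target} such that every $\Pi_K$-reversible $P_\theta$ has spectral gap $\gamma\le2/n_0$, and has a coordinate function with integrated autocorrelation time at least $2n_0/5$.
\end{cor}

Both corollaries are proved in Appendix \ref{app:cors}. The second shows that the small gap does not come from a remote region of negligible mass. It affects the estimation of the target mean.

\subsection{Well-conditioned distributions}\label{sec:smooth}

A potential with $m\Id\preceq\nabla^2U\preceq M\Id$ and $m>0$ is \emph{well-conditioned}, with condition number $\kappa=M/m$. Suppose also that $\min U=U(0)=0$. An \emph{$\eta$-accurate implementation} of $U$ is any function $\hat U$ satisfying $|\hat U-U|\le\eta(1+U)$.

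\begin{cor}\label{cor:smooth}
Let Assumption \ref{ass:size} hold and let $\eta\in(0,1/100]$. Consider a preconditioned sampler of size $S$ with no starting points that makes at most $cd^2/(\ell^{14}\log(d/\eta))$ evaluations. There are a well-conditioned $U$, with $m=1/2$ and $\kappa\le Cd^2/\eta$, and an $\eta$-accurate implementation $\hat U$, such that every $\mathcal A_\theta$ run on $\hat U$ has total variation error greater than $1/2$.
\end{cor}

For a proof see Appendix \ref{app:smooth}. Here $\theta$ may store the covariance, the Fisher matrix and the Hessian at the mode to high precision, along with any nonlinear map that fits in $S$ bits.

\section{Discussion}

\subsection{Advice to practitioners}

If gradients are unavailable and nothing is known about the target beyond log-concavity, then the covariance already delivers the best worst-case guarantee, up to logarithms. Neither a larger preconditioner of polynomial size nor a non-reversible algorithm can improve the exponent of the dimension.

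This is a worst-case statement. A nonlinear reparametrisation can be very effective on a particular model, for instance when it removes a known hierarchical structure. Our results say that any guarantee of such an improvement must use a property of the model other than log-concavity.

\subsection{Extensions}

\subsubsection{Exact evaluation of smooth potentials}

Corollary \ref{cor:smooth} uses the evaluation error to hide the smoothing. An exact value of a smooth potential can depend on many constraints at once, and our argument does not control the information that it carries. We have not determined the optimal dependence on $\kappa$ and $d$ in that model. Nor do we claim a quadratic bound for samplers that use gradients.

\subsubsection{The logarithmic factors}

We have not tried to optimise the exponents $12$ and $14$. It would be interesting to know the exact trade-off between $\log S$ and the cost per sample, and whether a preconditioner of polynomial size can save a power of $\log d$ on every convex body.

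\appendix
\section{Proofs}

In Appendices \ref{app:prelim}--\ref{app:main} we use the rescaled space and the parameters \eqref{eq:params}. Since the constant in Assumption \ref{ass:size} is large, $d$, $r$ and $d/r^{24}$ exceed any universal constant that we need. We use $e^{r^2}=(dS)^{100}$ without comment.

\subsection{Histories}\label{app:prelim}

The Gaussian tail bounds $e^{-r^2/2}/(3r)\le p\le e^{-r^2/2}/r$ give
\begin{equation}\label{eq:N}
\lambda re^{r^2/2}\le N\le e^{0.51r^2}.
\end{equation}
A query at $y$ can be carried out as a sequence of \emph{tests}. For $i=1,2,\dots$ we ask whether $\ip{a_i}y>r$, and we stop at the first positive answer. Each test concerns a single $a_i$. A history is therefore an event of the form $a\in B_1^0\times\dots\times B_N^0$. Given this event, the $a_i$ are independent with laws $\mu(\cdot\mid B_i^0)$.

Call $i$ \emph{silent} if it is not among the answers in the history. At least $N-(dS)^5$ indices are silent. For silent $i$, the complement of $B_i^0$ is covered by the half-spaces $\{u:\ip uy>r\}$ with $y$ in the history, and each of these has measure at most $p$. If $x$ is fresh then $\|x+y\|^2\le3$, so
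\[
\mu(u:\ip ux>r,\ \ip uy>r)\le\mu(u:\ip u{x+y}>2r)\le e^{-2r^2/3}.
\]
There are at most $e^{r^2/20}$ points $y$. Hence, for silent $i$ and fresh $x$,
\begin{equation}\label{eq:silent}
\mu(B_i^0)\ge\tfrac12,\qquad\mu(u\notin B_i^0:\ip ux>r)\le e^{-0.6r^2}.
\end{equation}

\subsection{A deconvolution estimate}\label{app:deconv}

For $q\ge1$ write $\bar\mu(B):=\max\{\mu(B),e^{-2q}\}$. Define $H_j(u,g)$ by
\[
\exp\big(t\ip ug-t^2\|g\|^2/2\big)=\sum_{j\ge0}t^jH_j(u,g),\qquad t\in\mathbb C.
\]
It is a real polynomial of degree $j$ in $g$. The series of absolute values is at most $\exp(|t\ip ug|+|t|^2\|g\|^2/2)$, which justifies the termwise integrations below. In this subsection $x$ is a fixed unit vector, $g$ is a standard Gaussian vector in $x^\perp$, and $\|\cdot\|_{L^s}$ refers to the law of $g$.

\begin{lem}\label{lem:second}
Let $1\le q\le d$ and $R:=\frac14(qd)^{-1/4}$. For every Borel set $B$, every Borel $f:B\to[-1,1]$ and every $j\ge0$,
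\[
\Big\|\int_Bf(u)H_j(u,g)\,\mu(du)\Big\|_{L^2}\le3\bar\mu(B)R^{-j}.
\]
\end{lem}

\begin{proof}
Let $G(t):=\int_Bf(u)\exp(t\ip ug-t^2\|g\|^2/2)\,\mu(du)$. By Parseval's identity on the circle, it suffices to show that $\E|G(t)|^2\le9\bar\mu(B)^2$ when $|t|=R$.

Put $s:=\operatorname{Re}(t^2)$, so that $|s|\le R^2\le1/16$. Let $u_\perp$ be the projection of $u$ onto $x^\perp$. Write $|G(t)|^2$ as an integral over $(u,u')\in B\times B$ and take the expectation in $g$ first. Fubini's theorem applies because $\E\exp(R^2\|g\|^2)<\infty$. The resulting kernel is
\[
(1+2s)^{-(d-1)/2}\exp\left(\frac{t^2\|u_\perp\|^2+\bar t^{\,2}\|u'_\perp\|^2+2R^2\ip{u_\perp}{u'_\perp}}{2(1+2s)}\right).
\]
Let $V(u,u')$ be the real part of the exponent. It is a quadratic form on $\R^{2d}$ whose eigenvalues are $0$ and $(s\pm R^2)/(2(1+2s))$, all of modulus at most $2R^2$. Its mean under $\mu\otimes\mu$ is
\[
\bar V=\frac{(d-1)s}{1+2s}\le\frac{d-1}2\log(1+2s).
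\]
The kernel therefore has modulus at most $e^{V-\bar V}$.

Recall that $\E e^{y(\xi^2-1)}\le e^{2y^2}$ for $|y|\le1/4$. Since $4qR^2\le1/4$, this gives
\[
\Big(\iint e^{2q(V-\bar V)}\,d\mu\,d\mu\Big)^{1/(2q)}\le\exp(32qdR^4)=e^{1/8}.
\]
By H\"older's inequality, $\E|G(t)|^2\le e^{1/8}\mu(B)^{2-1/q}\le e^{1/8+2}\bar\mu(B)^2\le9\bar\mu(B)^2$.
\end{proof}

We now build the function on which the gambler bets. Set $D:=\lceil r^2\rceil$, $\tau:=r+2/r$ and $\Lambda:=14rD$. Let $\omega$ be the sum of $2D$ independent uniform variables on $[-7r,7r]$, so that $\omega$ is symmetric and $|\omega|\le\Lambda$. Define
\[
\phi(s):=\E e^{\mathrm i\omega(s-\tau)}=\left(\frac{\sin(7r(s-\tau))}{7r(s-\tau)}\right)^{2D},\qquad h_0:=\E\phi(\xi)\le1.
\]
The function $\phi$ is non-negative, and is at least $2/3$ when $|s-\tau|\le1/(7r\sqrt D)$. Hence, for a universal $c_0\in(0,1)$,
\begin{equation}\label{eq:h0}
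h_0\ge c_0r^{-2}e^{-r^2/2}.
\end{equation}
We also have
\begin{equation}\label{eq:flat}
|\phi^{(j)}(s)|\le e^{-2r^2}(3\Lambda)^j\qquad\text{for all }s\le r+1/r\text{ and }j\ge0.
\end{equation}
To see this, note that $|\phi|\le(\cosh(1)/6)^{2D}\le9^{-D}\le e^{-2r^2}$ on the complex disc of radius $1/(7r)$ about $s$. For $j\le2D$, Cauchy's estimate gives $|\phi^{(j)}(s)|\le9^{-D}j!(7r)^j\le9^{-D}\Lambda^j$. For $j>2D$ we use $|\phi^{(j)}|\le\Lambda^j\le9^{-D}(3\Lambda)^j$.

For $z\in\R^d$ define the bounded real function
\[
\psi_z(u):=\E_\omega\exp\Big(\mathrm i\omega(\ip uz-\tau)+\tfrac12\omega^2(\|z\|^2-1)\Big).
\]
It equals $\phi(\ip uz)$ when $\|z\|=1$. For every $z$ it satisfies
\begin{equation}\label{eq:mean}
\int\psi_z\,d\mu=\E e^{-\mathrm i\omega\tau-\omega^2/2}=h_0.
\end{equation}
From now on we fix
\[
\alpha^{-2}:=\frac{c_0d}{6400r^3},\qquad q:=\frac1{d\,(24\alpha\Lambda\sqrt D)^4},\qquad\delta:=\frac{e^{-2r^2}}{\Lambda^2}.
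\]
Then $R=6\alpha\Lambda\sqrt D$, and $q$ is within universal factors of $d/r^{22}$. By \eqref{eq:N}, \eqref{eq:h0} and Assumption \ref{ass:size},
\begin{equation}\label{eq:choices}
Nh_0\ge800\alpha^{-2},\qquad2r^2\le q\le d,\qquad\alpha\le1/3.
\end{equation}
Finally, let $J_x:=\{u:\ip ux\le r+1/r\}$.

\begin{lem}\label{lem:deconv}
Fix $v\in[1-\delta,1]$ and let $z=vx+\alpha g$. For every Borel set $B$, with probability at least $1-e^{-r^2}$,
\begin{equation}\label{eq:deconv}
\Big|\int_B\psi_z\,d\mu\Big|\le
\begin{cases}
33e^{-2r^2}\bar\mu(B)&\text{if }B\subseteq J_x,\\
11\bar\mu(B)&\text{otherwise.}
\end{cases}
\end{equation}
\end{lem}

\begin{proof}
We have $\|z\|^2=v^2+\alpha^2\|g\|^2$. Using the definition of $H_j$ with $t=\mathrm i\omega\alpha$,
\[
\int_B\psi_z\,d\mu=\sum_{j\ge0}\alpha^j\int_Bf_j(u)H_j(u,g)\,\mu(du),\qquad
f_j(u):=\E_\omega\Big[(\mathrm i\omega)^je^{\mathrm i\omega(v\ip ux-\tau)}e^{\omega^2(v^2-1)/2}\Big].
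\]
The functions $f_j$ are real, do not depend on $g$, and satisfy $|f_j|\le\Lambda^j$. If $u\in J_x$ then $v\ip ux\le r+1/r$. Also $|e^{\omega^2(v^2-1)/2}-1|\le\Lambda^2\delta=e^{-2r^2}$. Thus \eqref{eq:flat} gives $|f_j|\le2e^{-2r^2}(3\Lambda)^j$ on $J_x$.

By Gaussian hypercontractivity, a polynomial $F$ of degree at most $j$ in $g$ satisfies $\|F\|_{L^D}\le D^{j/2}\|F\|_{L^2}$ \citep[Chapter 5]{janson}. Combining this with Lemma \ref{lem:second} and $\alpha\Lambda\sqrt D/R=1/6$,
\[
\Big\|\int_B\psi_z\,d\mu\Big\|_{L^D}\le3\bar\mu(B)\sum_{j\ge0}6^{-j}\le4\bar\mu(B).
\]
When $B\subseteq J_x$ the bound is instead $6e^{-2r^2}\bar\mu(B)\sum_j2^{-j}=12e^{-2r^2}\bar\mu(B)$. A random variable exceeds $e$ times its $L^D$ norm in absolute value with probability at most $e^{-D}$, and the lemma follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fresh}}\label{app:fresh}

The quantity $q\alpha^{-2}/r^2$ is of order $d^2/r^{27}$. We can therefore choose the constant $c$ in $T$ so that
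\begin{equation}\label{eq:T}
4r^2(T+1)/q\le\alpha^{-2},\qquad T+1\le d^2.
\end{equation}

\paragraph{The tree.}
Condition on the randomness of the procedure, so that it is deterministic. When it returns a unit vector $x$, append a query at $\varrho x$. Breaking all queries into tests and deleting branches of probability zero gives a finite tree. It has at most $(N+1)^{T+1}\le e^{r^2(T+1)}$ leaves. Each node is a product set $\prod_iB_i$, with conditional probability $\prod_i\mu(B_i)/\mu(B_i^0)$. Each test splits one factor into two parts, and along any path each index is tested at most $T+1$ times.

Call a leaf \emph{good} if it satisfies three conditions: its output $x$ is fresh, its last query confirms that $\varrho x\in K_a$, and its conditional probability is at least $e^{-2r^2(T+1)}$. The leaves that fail the third condition have total probability at most $e^{-r^2}$. It remains to prove the same bound for the good leaves.

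At a good leaf every factor lies in $J_x$, because $r/\varrho=r+1/r$. Silence will always refer to the initial history. Call a silent index \emph{heavy} at this leaf if its factor has measure less than $e^{-q}$, and \emph{light} otherwise. By \eqref{eq:silent}, each heavy index contributes a factor of at most $2e^{-q}\le e^{-q/2}$ to the probability of the leaf. By \eqref{eq:T} there are therefore at most $\alpha^{-2}$ heavy indices. Consequently there are at least $N-(dS)^5-\alpha^{-2}\ge N/2$ light ones.

\paragraph{The bets.}
Fix any $z\in\R^d$ and write $h(B):=\mu(B)^{-1}\int_B\psi_z\,d\mu$. Give each silent index a capital $W_i$, initially equal to $1$. When a test splits the current factor $B$ of a silent index $i$ into $B^+$ and $B^-$, form the two numbers
\[
W_i-\tfrac1{50}\big(h(B^\pm)-h(B)\big).
\]
If both parts have measure at least $e^{-2q}$ and both numbers are at least $1/2$, replace $W_i$ by the number corresponding to the outcome of the test. Otherwise leave $W_i$ unchanged.

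Thus $W_i\ge1/2$ at all times. A test changes at most one capital, and the change has conditional mean zero. So $W:=\prod_iW_i$ is a positive martingale along the tree, and
\begin{equation}\label{eq:fair}
\sum_{\text{leaves }\mathsf l}\Prob(\mathsf l)\,W(z,\mathsf l)=1\qquad\text{for every }z\in\R^d.
\end{equation}

\paragraph{The profit at a good leaf.}
Fix a good leaf $\mathsf l$ with output $x$, and let $z=vx+\alpha g$ as in Lemma \ref{lem:deconv}. For each silent $i$ consider the following sets: $B_i^0$, both parts at every test of $i$ on the path to $\mathsf l$, and the two sets $(B_i^0)^c\cap J_x$ and $(B_i^0)^c\setminus J_x$. These sets do not depend on $z$, and there are at most $N(2T+5)\le e^{r^2}/2$ of them in all. With probability at least $1/2$, \eqref{eq:deconv} holds for all of them. Suppose that it does.

Let $i$ be light. By \eqref{eq:mean}, \eqref{eq:silent} and \eqref{eq:deconv},
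\begin{equation}\label{eq:start}
h(B_i^0)\ge h_0-11e^{-0.6r^2}-33e^{-2r^2}.
\end{equation}
Here we used $\mu(B_i^0)\le1$ and the fact that the right side is positive by \eqref{eq:h0}.

Every factor $B$ of $i$ along the path has measure at least $e^{-q}$, so $|h(B)|\le11$. Call a test of $i$ \emph{lopsided} if it moves from $B$ to $B'$ and the discarded part $B''$ has measure less than $e^{-2q}$. At such a test
\[
|h(B')-h(B)|=\frac{\big|\mu(B'')h(B')-\int_{B''}\psi_z\,d\mu\big|}{\mu(B)}\le22e^{-q}.
\]
These changes add up to at most $22(T+1)e^{-q}\le e^{-r^2}$.

We claim that a bet is placed at every test of $i$ that is not lopsided. Suppose that this has been so up to the current factor $B$. Then
\[
W_i=1+\tfrac1{50}\big(h(B_i^0)-h(B)+\Delta\big)\qquad\text{with }|\Delta|\le e^{-r^2}.
\]
If the next test is not lopsided then $|h(B^\pm)|\le11$. Both candidate values are then at least $1-23/50>1/2$, so the bet is placed. This proves the claim by induction.

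The final factor lies in $J_x$, so its value of $h$ is at most $33e^{-2r^2}$. Together with \eqref{eq:start} and \eqref{eq:h0}, this shows that every light index finishes with $W_i\ge1+h_0/100$. Every heavy index finishes with $W_i\ge1/2$. By \eqref{eq:choices},
\begin{equation}\label{eq:profit}
\log W(z,\mathsf l)\ge\frac N2\cdot\frac{h_0}{200}-\alpha^{-2}\ge\alpha^{-2}.
\end{equation}

\paragraph{Guessing $z$.}
Now draw $z\sim\mathcal N(0,\alpha^2\Id)$. For every unit vector $x$, the event $\ip zx\in[1-\delta,1]$ has probability at least $\delta e^{-\alpha^{-2}/2}$. Given $\ip zx=v$, the vector $z$ has the law used above. By \eqref{eq:profit}, every good leaf satisfies $\E_zW(z,\mathsf l)\ge\frac12\delta e^{\alpha^{-2}/2}$. Integrating \eqref{eq:fair} over $z$ gives
\[
\Prob(\text{the leaf is good})\le2\delta^{-1}e^{-\alpha^{-2}/2}\le e^{-r^2}.
\]
The last step holds because $\log(2/\delta)\le3r^2$, while $\alpha^{-2}$ is of order $d/r^3$. \qed

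\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{The candidate bodies.}
Let $\Pi_0$ be the probability measure on $\ball$ with density proportional to $e^{-md\|x\|^2/2}$. In the rescaled space the target is $\Pi_a:=\Pi_0(\cdot\mid K_a)$. Put $Z(a):=\Pi_0(K_a)$ and $p_x:=\mu(u:\ip ux>r)$, so that $p_x\le p$ on $\ball$. Then
\[
\bar Z:=\E Z(a)=\int(1-p_x)^N\,\Pi_0(dx)\ge(1-p)^N\ge2e^{-2\lambda}.
\]
Let $\mathcal E$ be the set of $a$ with $Z(a)\ge(1-\frac1{2S})\bar Z$ and $\max_i\|a_i\|\le r\sqrt d$. Since $Z\le1$, the first condition holds with probability at least $\bar Z/(2S)$. The second fails with probability at most $Ne^{-(r-1)^2d/2}\le e^{-d}$. Hence
\[
\Prob(\mathcal E)\ge e^{-2\lambda}/S-e^{-d}\ge2^{-d}.
\]
For $a\in\mathcal E$ we have $d^{-1/2}\ball\subseteq K_a\subseteq\ball$, which is Assumption \ref{ass:target} after rescaling. We also have $Z(a)^k\ge\bar Z^k/2$ and $\Pi_a\le e^{2\lambda}\Pi_0$.

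A change of variables gives
\[
\Pi_0(\|x\|<\varrho)\le\varrho^de^{md(1-\varrho^2)/2}\le e^{-d(1-\varrho)/2}\le e^{-3\lambda}.
\]
The measure $\Pi_0$ is rotation invariant, and a spherical cap at height $1/20$ has normalised measure at most $e^{-d/800}$. So for $a\in\mathcal E$ and every unit vector $w$,
\begin{equation}\label{eq:typical}
\Pi_a(\|x\|<\varrho)\le e^{-\lambda},\qquad\Pi_a(\ip xw>\|x\|/20)\le e^{-d/1600}.
\end{equation}
Thus (ii) holds for every $a\in\mathcal E$. Suppose, for a contradiction, that for every $a\in\mathcal E$ some $\theta(a)$ violates \eqref{eq:main}.

\paragraph{A repeated experiment.}
For a fixed $\theta$, play $n:=S+d$ rounds against the same $a$, using new randomness in each round. A round has three stages.
\begin{enumerate}
\item Draw $X_1,\dots,X_k$ independently from $\Pi_0$ and query each in turn.
\item Run $\mathcal A_\theta$ on these points, stopping it if it asks for more than $T$ evaluations.
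\item If it returns $Y\ne0$, set $x:=Y/\|Y\|$ and query $\varrho x$.
\end{enumerate}
The round \emph{succeeds} if all of the following hold: each $X_j$ lies in $K_a$ and is fresh for all queries made before it; the vector $x$ is defined and is fresh for all queries made before stage 2 of this round; and $\varrho x\in K_a$. The whole experiment makes at most $(S+d)(S+d^2)\le(dS)^5$ queries, so at every moment the queries made so far form a history.

\paragraph{Upper bound for fixed $\theta$ and random $a$.}
Condition on everything observed before a starting point is drawn. Then $a$ has the product law of Appendix \ref{app:prelim}. For a fresh point $y$ and a silent index $i$, \eqref{eq:silent} shows that $\ip{a_i}y>r$ has conditional probability at least $p_y-e^{-0.6r^2}$. The conditional probability that $y\in K_a$ is therefore at most
\[
(1-p_y)^N\exp\big(2(dS)^5p+2Ne^{-0.6r^2}\big)\le(1-p_y)^N\exp\big(4(dS)^{-9}\big).
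\]
Integrate over $y\sim\Pi_0$ and repeat for each of the $k\le S$ starting points. This shows that the requirements on stage 1 are met with conditional probability at most $2\bar Z^k$. By Proposition \ref{prop:fresh}, the remaining requirements are then met with conditional probability at most $2e^{-r^2}$. Hence
\begin{equation}\label{eq:upperrounds}
\Prob_\theta(\text{all rounds succeed})\le\big(4\bar Z^ke^{-r^2}\big)^n.
\end{equation}

\paragraph{Lower bound for fixed $a\in\mathcal E$ and $\theta=\theta(a)$.}
Condition on the earlier rounds. All $k$ starting points lie in $K_a$ with probability $Z(a)^k\ge\bar Z^k/2$. Given this, they are independent draws from $\Pi_a$. By \eqref{eq:typical}, the probability that one of them is not fresh is at most $S(dS)^5e^{-d/1600}$.

Let $F$ be the set of $y$ such that $y\notin K_a$, or $\|y\|<\varrho$, or $y/\|y\|$ is not fresh for the earlier rounds. By \eqref{eq:typical} again, the output of the unstopped sampler satisfies
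\[
\Prob(Y\in F)\le\|\mathrm{Law}(Y)-\Pi_a\|_{\TV}+e^{-\lambda}+(dS)^5e^{-d/1600}.
\]
If $Y\notin F$ then $\varrho x\in K_a$ by convexity. If $\angle(X_j,Y)\ge\pi/3$ then $\ip x{X_j}\le1/2$. So the round succeeds whenever the starting points are fresh, $Y\notin F$, and the event in \eqref{eq:main} occurs. Since \eqref{eq:main} is violated, this has probability at least
\[
\frac1d-e^{-\lambda}-(S+1)(dS)^5e^{-d/1600}\ge\frac1{2d}.
\]
It follows that for every $a\in\mathcal E$,
\[
\sum_{\theta\in\Theta}\Prob_\theta(\text{all rounds succeed}\mid a)\ge\Big(\frac{\bar Z^k}{4d}\Big)^n.
\]
Integrating over $a$ and applying \eqref{eq:upperrounds} gives $2^{-d}(\bar Z^k/(4d))^n\le2^S(4\bar Z^ke^{-r^2})^n$. As $n=S+d$, this says that $e^{r^2}\le32d$, which is false. \qed

\subsection{Proofs of Corollaries \ref{cor:warm} and \ref{cor:gap}}\label{app:cors}

\paragraph{Corollary \ref{cor:warm}.}
Take $\Pi=\Pi_K$ from Theorem \ref{thm:main} with $k=1$. Fix $\theta$, and suppose that the error is at most $\epsilon$ from every $2$-warm start. Let $Y$ be the output from $X\sim\Pi$, and let $X'\sim\Pi$ be independent of $(X,Y)$. Parts (i) and (ii) of the theorem give
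\[
\E\angle(X,Y)\le\frac\pi3+\frac{2\pi}3\Big(\epsilon+\frac1d\Big),\qquad\E\angle(X',Y)\ge(1-e^{-d/1600})\arccos\frac1{20}.
\]
A uniformly random open half-space through the origin contains both $x$ and $y$ with probability $\frac12-\angle(x,y)/(2\pi)$. Averaging over it, some half-space $H$ satisfies
\[
\operatorname{Cov}\big(1_H(X),1_H(Y)\big)\ge\frac{\E\angle(X',Y)-\E\angle(X,Y)}{2\pi}\ge0.07-\frac\epsilon3.
\]
The measure $\nu_0:=(1+1_H-\Pi(H))\Pi$ is a $2$-warm start. The covariance above is the difference between the probabilities of $Y\in H$ under the starts $\nu_0$ and $\Pi$, so it is at most $2\epsilon$. Hence $\epsilon\ge0.03>1/40$. \qed

\paragraph{Corollary \ref{cor:gap}.}
Apply Theorem \ref{thm:main} with $k=1$ to the samplers that run $P_\theta$ for $n$ steps, where $0\le n\le n_0$. This family has size at most $dS$, which at most doubles $\ell$. Let $(X_n)$ be a stationary chain for a $\Pi_K$-reversible $P_\theta$, and let $\bar x$ be its mean.

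The total variation term in \eqref{eq:main} vanishes. So for each $n\le n_0$ we have $\ip{X_0}{X_n}\ge0.49d$ with probability at least $1-3/d$. This inner product is always at least $-d$, and part (ii) gives $\|\bar x\|\le0.06\sqrt d$. Therefore
\[
\rho_n:=\frac{\E\ip{X_0-\bar x}{X_n-\bar x}}{\E\|X_0-\bar x\|^2}\ge\frac25\qquad(0\le n\le n_0).
\]
Let $\nu$ be the variance-weighted average of the normalised spectral measures of the centred coordinate functions. It is a probability measure on $[-1,1-\gamma]$ with moments $\rho_n$. By the binomial theorem,
\[
\int\Big(\frac{1+s}2\Big)^{n_0}\nu(ds)\ge\frac25.
\]
This gives $(1-\gamma/2)^{n_0}\ge2/5$, and so $\gamma\le2/n_0$. The weighted average of the integrated autocorrelation times of the coordinates is
\[
\int\frac{1+s}{1-s}\,\nu(ds)=\sum_{j\ge1}\int\Big(\frac{1+s}2\Big)^j\nu(ds)\ge\frac{2n_0}5,
\]
so at least one coordinate attains this bound. \qed

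\subsection{Proof of Corollary \ref{cor:smooth}}\label{app:smooth}

Let $K$ be as in Assumption \ref{ass:target} with $m=1/2$, and let $\|x\|_K:=\inf\{t>0:x\in tK\}$. Put $G:=20d$ and $f(x):=G(\|x\|_K-1)_+$. This function is convex and $G$-Lipschitz, and it vanishes on $\ball$.

Its Moreau envelope $\min_y\{f(y)+G^2\|x-y\|^2/\eta\}$ is convex, has a $(2G^2/\eta)$-Lipschitz gradient, and is within $\eta/4$ of $f$. Let $F$ be the convolution of the envelope with a smooth probability density supported on $(\eta/(4G))\ball$. Then $F\ge0$, $F(0)=0$ and $|F-f|\le\eta/2$. The potential $U(x):=\|x\|^2/4+F(x)$ is well-conditioned, with $\kappa\le1+4G^2/\eta$.

Since $\|x\|/\sqrt d\le\|x\|_K\le\|x\|$, bisection finds $\|x\|_K$ to relative accuracy $\eta/(2G+2)$ using $O(\log(d/\eta))$ membership queries. We have $G\|x\|_K\le G+f(x)\le(G+1)(1+U(x))$, so the resulting estimate $\hat f$ of $f$ has error at most $\eta(1+U)/2$. Hence $\hat U(x):=\|x\|^2/4+\hat f(x)$ is an $\eta$-accurate implementation.

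Let $\Pi$ be the target with potential $U$, and put $Z_K:=\int_Ke^{-\|x\|^2/4}dx$. Then
\[
\int e^{-\|x\|^2/4-f(x)}dx=\int_0^\infty e^{-t}\int_{(1+t/G)K}e^{-\|x\|^2/4}\,dx\,dt\le Z_K\int_0^\infty e^{-t}(1+t/G)^d\,dt\le\frac{20}{19}Z_K.
\]
It follows that $\Pi\ge0.95e^{-\eta}\Pi_K$, and so $\|\Pi-\Pi_K\|_{\TV}\le0.06$.

Running the given sampler on $\hat U$ defines a preconditioned sampler of size $S$ that uses only membership queries. For small enough $c$ it stays within the budget of Theorem \ref{thm:main}. With $k=0$, the theorem provides a body $K$ for which every output law is at distance at least $1-1/d$ from $\Pi_K$. Each such law is at distance more than $1/2$ from $\Pi$. \qed

\subsection{Proof of Proposition \ref{prop:upper}}\label{app:upper}

After an affine map we may assume that $\hat\Sigma=\Id$ and that $\Pi$ is centred. Then $K\supseteq\frac12\ball$ \citep[Theorem 4.1]{kls95}, so the surface area of $K$ is at most $2d\operatorname{vol}(K)$. A translation by $y$ moves a volume of at most $\int_{\partial K}\ip y{\mathbf n}_+$ out of $K$, where $\mathbf n$ is the outer normal. The stationary rejection probability is therefore at most $\sigma d$.

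Let $K'$ be the set of points of $K$ with acceptance probability at least $0.9$. The acceptance probability is a log-concave function, so $K'$ is convex. By Markov's inequality $\Pi(K')\ge1-s$, where $s:=10\sigma d=\epsilon/(2\beta)$. The uniform law on $K'$ thus has covariance at most $4\Id$.

By \citet[Theorem 1.1]{bkl}, a log-concave measure has Poincar\'e constant at most $C$ times the operator norm of its covariance. For log-concave measures the Poincar\'e and Cheeger inequalities are equivalent up to universal constants \citep{milman}. Hence, for any partition $K'=A_1\cup A_2\cup A_3$,
\[
\Pi(A_3)\ge c\operatorname{dist}(A_1,A_2)\min\{\Pi(A_1),\Pi(A_2)\}.
\]
Let $P$ be the non-lazy kernel, and let $s<\Pi(A)\le1/2$. Take $A_1$ and $A_2$ to be the points of $A\cap K'$ and of $A^c\cap K'$ from which $P$ crosses between $A$ and $A^c$ with probability less than $0.15$. Points of $K'$ within distance $\sigma$ have transition laws within $0.1+0.5+0.1$ in total variation, so $\operatorname{dist}(A_1,A_2)\ge\sigma$. Also $\min\{\Pi(A_1),\Pi(A_2)\}\ge\Pi(A)-s-\Pi(A_3)$. Therefore
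\[
\int_AP(x,A^c)\,\Pi(dx)\ge0.075\,\Pi(A_3)\ge c\sigma(\Pi(A)-s).
\]
The lazy chain thus has $s$-conductance $\Phi_s\ge c\sigma$. By \citet{ls93}, its total variation error after $n$ steps from a $\beta$-warm start is at most $\beta s+\beta(1-\Phi_s^2/2)^n$, which gives the result. \qed

\end{document}
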